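# On the Output-Sensitive Complexity of Prime Implicate Generation Modulo Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prime implicates of a formula modulo a theory are its strongest clausal consequences over a given set of abducible literals. We ask whether a SAT oracle suffices to list them in time polynomial in the input size and their number, and whether they can be delivered on the fly. Assuming that every atom of the formula is abducible with at least one sign, we give an output-polynomial algorithm for every theory whose conjunctions of literals are decidable in polynomial time. For uninterpreted functions with linear real arithmetic, and abducibles closed under complement, we give an incremental polynomial algorithm, although recognizing a prime implicate is $\Pi_2^p$-complete already in pure equality logic. In integer difference logic the two questions have different answers: the whole list can be computed in output-polynomial time, but computing a single prime implicate is $\Sigma_2^p$-hard. For linear integer arithmetic, no output-polynomial algorithm with a SAT oracle exists unless the polynomial hierarchy collapses.

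## 1 Introduction

We study the cost of generating the prime implicates of a ground formula $S$ modulo a theory $\mathcal T$, measured against the number of prime implicates. The setting is that of Echenim, Peltier and Sellami [8]. A finite set $\mathcal A$ of *abducible* literals is given. An implicate is a clause that follows from $S$ modulo $\mathcal T$ and whose negation consists of abducible literals. It is prime if no implicate is strictly stronger modulo $\mathcal T$. The negations of the prime implicates are thus the weakest hypotheses that refute $S$.

In propositional logic, an implicate is made prime by deleting literals. This fails modulo a theory. Consider $S=\{a\neq b\}$, with all equations and disequations between $a,b,c$ abducible. The clause $a\neq c\vee b\neq c$ is an implicate from which no literal can be deleted, but $a\neq b$ is strictly stronger. To discover this, one has to saturate the hypothesis $a=b=c$ and try its immediate weakenings. The hypothesis that $m$ constants are equal has $2^{m-1}-1$ of them.

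The procedure of [8] enumerates implicates with an SMT solver and then discards those entailed by others. No bound in terms of the final list is given. In the reported experiments the filter is switched off so that implicates can be produced on the fly, and the answers are then not known to be prime. This raises two questions.

1. Can all prime implicates be computed in time polynomial in their number, if satisfiability tests are free?
2. If so, can they be delivered on the fly, or must the user wait until the end of the computation?

We answer both questions, with a SAT oracle standing for the solver, when every atom of $S$ occurs in $\mathcal A$ with at least one sign. Without such an assumption, the first answer is negative even in propositional logic, unless the polynomial hierarchy collapses (Remark 21). A theory is *tractable* if its conjunctions of literals are decidable in polynomial time.

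| Theory | Output-polynomial | On the fly |
|---|---|---|
| Any tractable theory | yes (Theorem 8) | depends on the theory |
| Uninterpreted functions, linear real arithmetic, and their combination | yes | yes, if $\mathcal A$ is closed under complement (Theorem 14) |
| Integer difference logic | yes | no, not even the first one (Theorem 18) |
| Linear integer arithmetic | no (Proposition 20) | no |

The negative entries assume that the polynomial hierarchy does not collapse. They hold even when $\mathcal A$ is closed under complement.

The first algorithm never tests a clause for primality. It merges implicates, and its store never holds more clauses than the final answer. The second algorithm chooses an order of generation in which only linearly many weakenings of each hypothesis need to be tried. Theorem 18 shows that nothing comparable is possible for difference constraints over the integers. Neither algorithm is a black-box procedure in the sense of [8], because the decision procedure for conjunctions is encoded in the oracle queries. Remark 22 shows that black-box access is not enough.

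**Related work.** Prime implicates modulo a propositional theory were introduced by Marquis [12]. Complete calculi for equational logic are given in [9]. In propositional logic, output-sensitive generation follows from the consensus method when entailment can be tested; see [5].

The same objects occur in explainable AI as *coverage-based prime-implicant explanations*. Cooper and Amgoud [6] prove that recognizing one under arbitrary constraints is $\Pi_2^p$-complete. They compute one with an oracle for that problem, and leave enumeration open.

The closest result we know is due to Amadori et al. [2]. They enumerate these explanations in incremental polynomial time with an NP oracle, for tree ensembles and the theory that orders the thresholds of each feature. Their key lemma tests a minimal unlisted box at a single corner, building on the borders of Mannila and Toivonen [11]. Our Lemma 6 is a version of that test for arbitrary tractable theories. In their theory a hypothesis has only linearly many immediate weakenings. The new difficulty here is that it can have exponentially many.

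The merging step of our first algorithm is borrowed from exact learning, notably the Horn learner of Angluin, Frazier and Pitt [3]. Enumeration with oracles is studied in general in [7]. Strozecki [16] asks for a natural problem that is output-polynomial but not incremental polynomial. Theorems 8 and 18 give such a problem relative to an NP oracle, unless the hierarchy collapses. They do not answer his question, which concerns oracle-free problems with efficiently checkable solutions.

Section 2 fixes the terminology. Section 3 presents the two algorithms, Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Preliminary notions

Formulas are ground and quantifier-free. Satisfiability and entailment ($\models$) are always understood modulo $\mathcal T$. The complement of a literal $l$ is $\bar l$. For a set of literals $M$, we write $\overline M$ for the clause $\bigvee_{l\in M}\bar l$.

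**Definition 1.** A theory, together with a class of allowed atoms, is *tractable* if the satisfiability of finite sets of literals is decidable in polynomial time.

Equality with uninterpreted functions (EUF), linear real arithmetic (LRA) and their combination (UFLRA) are tractable, by congruence closure, linear programming and the Nelson–Oppen method for convex theories [13, 14]. So is integer difference logic (IDL), whose atoms are the inequalities $u-v\le c$ over $\mathbb Z$. Linear integer arithmetic (LIA) is not, unless $\mathrm P=\mathrm{NP}$.

An *instance* consists of a finite set of formulas $S$ and a finite set of literals $\mathcal A$. We let $n=|\mathcal A|$.

**Definition 2.** The set $\mathcal A$ *spans* $S$ if every atom of $S$ occurs in $\mathcal A$, positively or negatively. It is *symmetric* if it is closed under complement.

It is convenient to work with hypotheses instead of clauses.

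**Definition 3.** An *explanation* is a satisfiable set $M\subseteq\mathcal A$ such that $S\cup M$ is unsatisfiable. The *closure* of $M$ is $\mathrm{cl}(M)=\{l\in\mathcal A\mid M\models l\}$, and $M$ is *closed* if $M=\mathrm{cl}(M)$. A *prime explanation* is an inclusion-minimal closed explanation. The number of prime explanations is denoted by $N$.

An intersection of closed sets is closed. Every explanation entails some prime explanation.

**Proposition 4.** The map $X\mapsto\overline X$ is a bijection between the prime explanations and the non-tautological prime implicates, taken up to equivalence.

*Proof.* The clause $\overline M$ is a non-tautological implicate iff $M$ is an explanation. Moreover, $\overline{M'}\models\overline M$ iff $M\models M'$, which holds iff $\mathrm{cl}(M')\subseteq\mathrm{cl}(M)$. ∎

Our algorithms are deterministic and use a *SAT oracle*, which returns a satisfying assignment when there is one. By the Cook–Levin theorem, one call finds an object of polynomial size with any prescribed polynomial-time property, or reports that none exists. If $\mathcal T$ is tractable, closures are computable in polynomial time, and one call decides whether $S\cup M$ is satisfiable.

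An algorithm is *output-polynomial* if it lists the prime explanations in time polynomial in $N$ and the size of the instance. It is *incremental polynomial* if, in addition, its $k$-th output appears within time polynomial in $k$ and the size of the instance.

Lower bounds are obtained from the $\Sigma_2^p$-complete problem [15] of deciding sentences
$$\Phi=\exists\xi\in\{0,1\}^m\ \forall\zeta\in\{0,1\}^m\ \varphi(\xi,\zeta).$$
A vector $\xi$ such that $\forall\zeta\,\varphi(\xi,\zeta)$ holds is a *witness*. If $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$, the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

## 3 On the generation of prime implicates

Unless stated otherwise, in this section $\mathcal T$ is tractable and $\mathcal A$ spans $S$.

### 3.1 Detecting missing explanations

Let $L$ be a list of explanations. By definition, asking for an explanation that $L$ misses is an $\exists\forall$ question. We show that it can be put to a SAT oracle.

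**Definition 5.** A set $M\subseteq\mathcal A$ is *covered* if it is unsatisfiable or entails a member of $L$. Otherwise it is *new*. A set $D\subseteq\mathcal A$ is *full* if it contains at least one literal on every atom occurring in $\mathcal A$. An *$L$-certificate* is a pair $(M,D)$, with $D$ full and $M\subseteq D$, such that:

1. $M$ is new;
2. $M\cup\{l\}$ is covered for every $l\in D\setminus M$;
3. the set $M^*=M\cup\{\bar l\mid l\in D\setminus M\}$ has no model that satisfies $S$.

Certificates can be checked in polynomial time. This is clear for conditions 1 and 2. For condition 3, the set $M^*$ contains a literal on every atom of $S$. Hence it suffices to test whether $M^*$ is satisfiable and, if so, to evaluate $S$.

**Lemma 6.**

1. If $(M,D)$ is an $L$-certificate, then $M$ is a new explanation.
2. If $M_0$ is a new explanation and $D\supseteq M_0$ is full, then there is an $L$-certificate $(M,D)$ with $M_0\subseteq M$.

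*Proof.* (1) The set $M$ is new, hence satisfiable. Let $I$ be a model of $M$. If $I$ satisfies some $l\in D\setminus M$, then by condition 2 it satisfies a member of $L$, and so falsifies $S$. Otherwise $I$ satisfies $M^*$, and it falsifies $S$ by condition 3.

(2) Let $M$ be maximal among the new sets with $M_0\subseteq M\subseteq D$. Condition 2 holds by maximality. Condition 3 holds because $M^*$ contains the explanation $M_0$. ∎

Since $\mathcal A$ is full, a new explanation exists iff an $L$-certificate exists.

### 3.2 An output-polynomial algorithm

The explanations given by Lemma 6 may be far from prime, and simply storing them gives no control on the size of the list. Algorithm 1 therefore merges each of them with a stored explanation whenever possible.

**Algorithm 1.** MERGE$(S,\mathcal A)$

```
L := empty list
while there is an L-certificate (M, D) do
    X := cl(M)
    if S ∪ (E ∩ X) is unsatisfiable for some entry E of L then
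        replace one such entry E by E ∩ X
    else
        append X to L
return L
```

**Lemma 7.** At all times, the entries of $L$ are closed explanations, and no prime explanation is contained in two entries. In particular, $L$ has at most $N$ entries.

*Proof.* The set $X$ is a closed explanation by Lemma 6. The set $E\cap X$ is closed and satisfiable, so it is a closed explanation whenever it is stored.

We claim that $S\cup(E\cap E')$ is satisfiable for any two entries $E,E'$. Appending $X$ preserves this property, by the test. Replacing an entry by a subset also preserves it. Consequently, no explanation is contained in two entries. Each entry contains a prime explanation, which gives the bound. ∎

**Theorem 8.** Let $\mathcal T$ be tractable and let $\mathcal A$ span $S$. Then MERGE returns exactly the prime explanations. It runs in output-polynomial time, makes at most $(n+1)N(N+1)+1$ calls to the SAT oracle, and never stores more than $N$ entries.

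*Proof.* Since $M$ is new, no entry $E$ is contained in $X$. Every replacement therefore makes an entry strictly smaller. At most $N$ entries are created, and each shrinks at most $n$ times, so there are at most $(n+1)N$ iterations. Each uses one call to find a certificate and at most $N$ calls for the test. One more call ends the loop.

At termination there is no new explanation, by Lemma 6. Every prime explanation $P$ thus contains an entry $E$, and $E=P$ by minimality. So all $N$ prime explanations occur in $L$, and by Lemma 7 nothing else does. ∎

No entry ever contains another one, so the backward subsumption step of [8] is not needed.

**Remark 9.** The proof is uniform in the theory. It also applies when $\mathcal T$ is part of the input and is given, for example, by a Horn formula, a 2-CNF, an affine system or an OBDD. Take for $\mathcal A$ the literals true of an input to be classified, and let $S$ state that the classifier returns a different class. We obtain an output-polynomial algorithm, with a SAT oracle, for the enumeration problem of [6] in the case of Boolean features and such constraints.

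If $\mathcal A$ does not span $S$, it can be enlarged, at the price of a second parameter.

**Corollary 10.** Let $\mathcal T$ be tractable and let $\mathcal A$ be arbitrary. Let $\mathcal A'$ consist of $\mathcal A$ and the atoms of $S$, and let $N'$ be the number of prime explanations of $(S,\mathcal A')$. With a SAT oracle, the prime explanations of $(S,\mathcal A)$ can be listed in time polynomial in $N+N'$ and the size of the instance.

*Proof.* Compute the list $L'$ for $(S,\mathcal A')$ by Theorem 8. A satisfiable set $M\subseteq\mathcal A$ is an explanation iff it entails a member of $L'$, and this can now be tested in polynomial time. Ask the oracle for an explanation in $\mathcal A$ that entails none of the primes found so far. Then ask for a strictly weaker explanation for as long as there is one, which happens at most $n$ times. Output the closure of the result, and repeat. ∎

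### 3.3 Generating prime implicates on the fly

MERGE gives no guarantee that an entry is prime before it stops. We now remove this drawback for UFLRA, assuming that $\mathcal A$ is symmetric. This covers LRA. It also covers EUF, by reading uninterpreted sorts as $\mathbb R$ and an atom $p(\vec t\,)$ as $f_p(\vec t\,)=0$.

Write every abducible literal as $t=0$, $t\neq0$, $t\ge0$ or $t>0$, and let $\Theta$ be the set of terms $t$ obtained in this way. Let $s_1,\dots,s_d$ be their subterms headed by an uninterpreted symbol, constants included. As in Ackermann's reduction [1], an interpretation is represented by the vector $v\in\mathbb R^d$ of the values of the $s_i$. All terms then become affine functions of $v$. A vector represents an interpretation iff $v_i=v_j$ whenever $s_i$ and $s_j$ have the same head and their arguments have the same values at $v$. We call such vectors *admissible*.

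**Definition 11.** Let $M$ be a satisfiable set of literals whose terms are in $\Theta$. We let
$$Z(M)=\{t\in\Theta\mid M\models t=0\}.$$
The *rank* of $M$ is $|Z(M)|$. A model of $M$ is *generic* if no term of $\Theta\setminus Z(M)$ vanishes in it. For a satisfiable $X\subseteq\mathcal A$, we let
$$W(X)=\{Y\subseteq X\mid Z(Y)=Z(X)\text{ and }Y\not\models X\}.$$

The set $Z(M)$ is computable in polynomial time, and $M\models M'$ implies $Z(M')\subseteq Z(M)$. The next lemma is a geometric form of the well-known convexity of UFLRA.

**Lemma 12.** Let $M$ be as in Definition 11, and let $Z=Z(M)$.

1. There is an affine subspace $H$ on which all terms of $Z$ vanish, which contains every admissible vector where they all vanish, and in which the admissible vectors are dense.
2. $M$ has a generic model.

*Proof.* (1) Start with the common zero set of $Z$. Suppose that $s_i$ and $s_j$ have the same head, that their arguments agree on the whole current space, and that $v_i=v_j$ fails somewhere on it. Then intersect the space with $\{v_i=v_j\}$. This loses no admissible vector and lowers the dimension.

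When the process stops, each admissibility condition either holds throughout the space or can fail only on a proper affine subspace. Finitely many such subspaces have a dense complement.

(2) Choose a model of $M$, and for each $t\in\Theta\setminus Z$ a model of $M$ in which $t\ne0$. Their convex hull lies in $H$ and satisfies the equations and inequalities of $M$. A convex set is not covered by finitely many hyperplanes none of which contains it. So the hull has a point $w$ at which no term of $\Theta\setminus Z$ vanishes. This point also satisfies the disequations of $M$, whose terms are not in $Z$. Any admissible vector of $H$ close enough to $w$ gives all terms of $\Theta$ the same signs as $w$, and is therefore a generic model. ∎

A hypothesis may have exponentially many immediate weakenings, but few of them preserve its rank.

**Lemma 13.** For every satisfiable $X\subseteq\mathcal A$, the family $W(X)$ has at most $2n$ maximal elements.

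*Proof.* Let $Z=Z(X)$, and let $H$ be given by Lemma 12. The literals of $X$ whose term is in $Z$ hold throughout $H$. The others are disequations or inequalities. Let $J$ be the set of these inequalities, and let
$$P=\{v\in H\mid t(v)\ge0\text{ for every term } t\text{ of an inequality in }J\}.$$
A generic model of $X$ makes all terms of $J$ positive, so the polyhedron $P$ has non-empty interior in $H$.

We exhibit at most $2n$ admissible vectors, each falsifying $X$, such that every $Y\in W(X)$ holds in one of them. Let $Y\in W(X)$, and let $w$ be a model of $Y$ that falsifies $X$. Since $Z(Y)=Z$, we have $w\in H$. We distinguish two cases.

- *Assume that $w\notin P$.* Then $w$ lies strictly beyond the hyperplane of some facet $G$ of $P$. Let $J_G\neq\emptyset$ be the set of inequalities of $J$ whose term vanishes on $G$. These terms are negative at $w$, so $Y\cap J_G=\emptyset$.

  The terms of $J\setminus J_G$ are positive on the relative interior of $G$. Just beyond $G$, there is therefore a non-empty open subset of $H$ where they are positive and the terms of $J_G$ are negative. Fix in this set an admissible vector $w_G$, depending only on $G$, at which no term of $\Theta\setminus Z$ vanishes. The literals of $X$ true in $w_G$ are exactly those of $X\setminus J_G$. So $w_G$ satisfies $Y$ and falsifies $X$. There are at most $|J|\le n$ facets.

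- *Assume that $w\in P$.* Then $t(w)=0$ for some literal $t>0$ or $t\neq0$ of $X$. The vector $w$ satisfies
  $$K_t=\{s=0\mid s\in Z\}\cup\{s\ge0\mid s\text{ is a term of }J\}\cup\{t=0\}.$$
  Fix a generic model $w_t$ of $K_t$, depending only on $t$. It falsifies $X$.

  A literal of $X$ that is false in $w_t$ must be a strict inequality or a disequation whose term vanishes at $w_t$. By genericity, this term is in $Z(K_t)$, so it vanishes at $w$, and the literal is not in $Y$. Hence $w_t$ satisfies $Y$. There are at most $n$ choices of $t$.

Finally, let $Y$ be maximal in $W(X)$, and let $Y'$ be the set of literals of $X$ true in the vector found for $Y$. Then $Y\subseteq Y'\subseteq X$ and $Y'\not\models X$. So $Y'\in W(X)$, and $Y=Y'$. ∎

Algorithm 2 produces the prime explanations by increasing rank. When a given rank is reached, all weakenings of lower rank are already accounted for.

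**Algorithm 2.** STREAM$(S,\mathcal A)$

```
L := empty list
while there is an L-certificate do
    choose an L-certificate (M, D) for which the rank of M is minimal
    X := cl(M)
    while some maximal element Y of W(X) is an explanation do
        X := cl(Y)
    output X and append it to L
```

**Theorem 14.** Let $\mathcal T$ be UFLRA, and let $\mathcal A$ be symmetric and span $S$. Then STREAM outputs exactly the prime explanations, each once, in incremental polynomial time. It makes $O(n^2)$ calls to the SAT oracle per prime explanation, and one final call.

*Proof.* Consider an iteration of the outer loop, and let $\rho$ be the rank of the chosen set $M$.

We first show that every new explanation $M_0$ has rank at least $\rho$. Let $D_0$ be the set of abducible literals true in a generic model of $M_0$. Since $\mathcal A$ is symmetric, $D_0$ is full. Lemma 6 gives a certificate $(M_1,D_0)$ with $M_0\subseteq M_1\subseteq D_0$. The generic model satisfies $M_1$, so $Z(M_1)=Z(M_0)$. The claim follows from the choice of $M$.

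During the inner loop, $X$ remains a closed explanation of rank $\rho$. It also remains new, because it is entailed by $M$. It shrinks strictly at each step, so there are at most $n$ steps.

Suppose that the final $X$ is not prime, and let $Y\subsetneq X$ be a closed explanation. Then $Y$ is new, so its rank is at least $\rho$. As $Z(Y)\subseteq Z(X)$, the two sets are equal, and $Y\in W(X)$. A maximal element of $W(X)$ containing $Y$ is then an explanation, which contradicts the termination of the inner loop.

Every output is thus a new prime explanation. When the algorithm stops there is no new explanation, so every prime explanation has been output.

It remains to count the calls. A certificate of minimal rank is found with $O(\log n)$ calls, by binary search. Membership in $W(X)$ is decidable in polynomial time. To list the maximal elements of $W(X)$, ask for a member contained in none of those already found, and extend it greedily. By Lemma 13 this takes at most $2n+1$ calls, and testing the results takes at most $2n$ more. The total is $O(n^2)$ per output. All queries have size polynomial in the instance and the current list. ∎

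## 4 On the limits of generation

### 4.1 The first prime implicate in integer difference logic

By Theorem 8, no lower bound for IDL can come from deciding whether a list is complete. Nor is it enough to exhibit one hypothesis that is hard to weaken, since an algorithm may start elsewhere. We need an instance in which *every* prime explanation reveals the truth value of a given sentence $\Phi=\exists\xi\,\forall\zeta\,\varphi(\xi,\zeta)$.

Erdős [10] proved that there is a finite tournament in which, for every set $F$ of at most three vertices, some vertex $k\notin F$ satisfies $k\to p$ for all $p\in F$. We fix such a tournament on $\{1,\dots,q\}$. The number $q$ does not depend on $\Phi$.

We use integer constants $y_0,\dots,y_q$, $x^k_s$, $u^{ij}_s$ and $w^{ij}_s$, for $1\le k\le q$, $1\le i<j\le q$ and $1\le s\le m$. Let $B$ be the set of difference atoms that express
$$y_0\le y_1\le\dots\le y_q=y_0+1,\qquad y_{k-1}\le x^k_s\le y_k,$$
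$$y_j\le u^{ij}_s\le y_{i-1}+1,\qquad y_i\le w^{ij}_s\le y_{j-1}.$$
We also use the following *visible* atoms:
$$\pi_k:\ y_{k-1}<y_k,\qquad \alpha^k_{s,0}:\ x^k_s<y_k,\qquad \alpha^k_{s,1}:\ y_{k-1}<x^k_s,\qquad \beta^{ij}_s:\ u^{ij}_s\le w^{ij}_s.$$

A *state* is a triple $(k,\xi,\zeta)$. It consists of a *phase* $k\in\{1,\dots,q\}$, a vector $\xi\in\{0,1\}^m$, and a family of *blocks* $\zeta^{ij}\in\{0,1\}^m$ for $i<j$. The only restriction is that $\zeta^{ij}=1^m$ if $k=i$, and $\zeta^{ij}=0^m$ if $k=j$. A state assigns truth values to the visible atoms as follows:

- $\pi_r$ is true iff $r=k$;
- $\alpha^r_{s,c}$ is true iff $r=k$ and $\xi_s=c$;
- $\beta^{ij}_s$ has the value $\zeta^{ij}_s$.

**Lemma 15.** The valuations of the visible atoms induced by models of $B$ are exactly those of the states.

*Proof.* We may assume that $y_0=0$. Then there is a unique $k$ such that $y_r=0$ for $r<k$ and $y_r=1$ for $r\ge k$. Every $k$ is possible. Once $k$ is fixed, the other constants range independently.

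For $r\ne k$ we have $y_{r-1}=x^r_s=y_r$, so both atoms $\alpha^r_{s,c}$ are false. The constant $x^k_s$ is free in $\{0,1\}$, and $\alpha^k_{s,c}$ holds iff $x^k_s=c$. The remaining ranges are as follows.

| | $k<i$ | $k=i$ | $i<k<j$ | $k=j$ | $k>j$ |
|---|---|---|---|---|---|
| $u^{ij}_s$ | 1, 2 | 1 | 1 | 1 | 0, 1 |
| $w^{ij}_s$ | 1 | 1 | 0, 1 | 0 | 0 |
| $\beta^{ij}_s$ | either | true | either | false | either |

∎

A state $(k,\xi,\zeta)$ is *good* if $\varphi(\xi,\zeta^{ij})$ holds for all $i<j$ such that $k\to i$ and $k\to j$. This is expressed by the formula
$$\psi=\bigwedge_k\Big(\pi_k\Rightarrow\bigwedge_{i<j,\ k\to i,\ k\to j}\varphi\big(\alpha^k_{1,1},\dots,\alpha^k_{m,1};\ \beta^{ij}_1,\dots,\beta^{ij}_m\big)\Big).$$
Let $S=\{\neg(\bigwedge B\wedge\psi)\}$. Let $\mathcal A$ consist of the atoms of $B$, the visible atoms, and all their complements.

A closed explanation entails $B$, so it consists of $B$ and some literals on visible atoms. Conversely, a satisfiable set of this form is an explanation iff all the states that satisfy it are good. For a closed explanation $X$, let $F(X)$ be the set of phases of these states. It is computable in polynomial time, by testing each $X\cup\{\pi_k\}$.

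**Lemma 16.** If $X$ is a closed explanation with $|F(X)|\ge4$, then $\Phi$ is true.

*Proof.* Four vertices span six arcs, so there are $k,i,j\in F(X)$ with $i<j$, $k\to i$ and $k\to j$. Each atom $\beta^{ij}_s$ is true in phase $i$ and false in phase $j$. Hence $X$ contains no literal on these atoms.

Take a state $(k,\xi,\zeta)$ of $X$. Changing $\zeta^{ij}$ arbitrarily gives another state of $X$, which must be good. So $\xi$ is a witness. ∎

**Lemma 17.** If $\Phi$ is true and $X$ is a closed explanation with $|F(X)|\le3$, then $X$ is not prime.

*Proof.* Let $\xi^*$ be a witness. Choose $k\notin F(X)$ such that $k\to p$ for all $p\in F(X)$. We say that a block $\zeta^{ij}$ *involves* $k$ if $k\in\{i,j\}$.

Fix a state $\sigma_0$ of $X$. Let $\sigma^*=(k,\xi^*,\zeta^*)$ be the state that agrees with $\sigma_0$ on all blocks not involving $k$; the other blocks are forced by the phase. Let $Y$ consist of $B$ and the visible literals of $X$ that are true in $\sigma^*$. Since $k\notin F(X)$, we have $\mathrm{cl}(Y)\subsetneq X$. It suffices to prove that every state $\sigma=(p,\xi,\zeta)$ of $Y$ is good.

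If $r\notin F(X)\cup\{k\}$, then $\neg\pi_r$ is in $X$, because $X$ is closed, and hence in $Y$. So $p\in F(X)\cup\{k\}$.

*Assume that $p=k$.* As $k\notin F(X)$, the set $X$ contains all the literals $\neg\alpha^k_{s,c}$. Those with $c\neq\xi^*_s$ belong to $Y$. Hence $\xi=\xi^*$, and $\sigma$ is good.

*Assume that $p\in F(X)$.* Let $\sigma_1$ be a state of $X$ with phase $p$. Let $\sigma'$ be obtained from $\sigma$ by replacing the blocks that involve $k$ with those of $\sigma_1$. Then $\sigma'$ is a state. We check that it satisfies every visible literal of $X$.

- On the atoms $\pi_r$, on the atoms $\alpha^r_{s,c}$ with $r\ne p$, and on the blocks involving $k$, the state $\sigma'$ agrees with $\sigma_1$.
- A literal of $X$ on a block not involving $k$ is true in $\sigma_0$, hence in $\sigma^*$. So it is in $Y$, and it is true in $\sigma$ and $\sigma'$.
- A literal $\neg\alpha^p_{s,c}$ of $X$ is true in $\sigma^*$, since $k\ne p$. So it is in $Y$, and it is true in $\sigma$ and $\sigma'$.
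- If $\alpha^p_{s,c}\in X$, then $\neg\alpha^p_{s,1-c}\in X$, because $X$ is closed. The latter is true in $\sigma'$ by the previous item. Since $\sigma'$ has phase $p$, it satisfies $\alpha^p_{s,c}$.

Therefore $\sigma'$ is good. In phase $p$, goodness depends only on $\xi$ and the blocks $\zeta^{ij}$ with $p\to i$ and $p\to j$. None of these blocks involves $k$, because $k\to p$. Hence $\sigma$ is good as well. ∎

**Theorem 18.** In IDL, it is $\Sigma_2^p$-hard to compute one prime explanation or report that there is none, even if $\mathcal A$ is symmetric and spans $S$. Unless the polynomial hierarchy collapses, prime implicate generation for such instances is thus output-polynomial but not incremental polynomial with a SAT oracle.

*Proof.* The instance above is built in polynomial time. If $\Phi$ is true, then good states exist, and so do prime explanations. By Lemma 17, each of them has at least four phases. If $\Phi$ is false, then by Lemma 16 every prime explanation has at most three. So $\Phi$ is decided in polynomial time from any answer. The second statement follows, using Theorem 8. ∎

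The bound is tight. With a $\Sigma_2^p$ oracle, an explanation can be found and then weakened at most $n$ times until it is prime.

### 4.2 The role of the assumptions

We first show that STREAM achieves more than generating candidates and testing them. The following strengthens the lower bound of [6] from arbitrary constraints to a fixed tractable theory.

**Proposition 19.** In pure equality logic, with all equations and disequations between distinct constants abducible, it is $\Pi_2^p$-complete to decide whether a clause is a prime implicate.

*Proof.* A non-tautological clause $\overline M$ is prime iff $M$ is an explanation and no $Y\subseteq\mathrm{cl}(M)$ with $Y\not\models M$ is one. This is a $\Pi_2^p$ condition.

For hardness, use constants $a,b,x_s,u_s,w_s$, and let $S$ be the negation of
$$\bigwedge_s(x_s=a\vee x_s=b)\ \wedge\ \big(a=b\ \vee\ \varphi(x_1=a,\dots,x_m=a;\ u_1=w_1,\dots,u_m=w_m)\big).$$
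The set $X$ of all equations between $a,b,x_1,\dots,x_m$ is a closed explanation. Its proper closed subsets correspond to the partitions of these constants into at least two classes.

Suppose that such a subset is an explanation. It has models that realize exactly its partition, with arbitrary truth values for the atoms $u_s=w_s$. So there are just two classes, those of $a$ and $b$, and they define a witness.

Conversely, given a witness $\xi$, the set $\{x_s=a\mid\xi_s=1\}\cup\{x_s=b\mid\xi_s=0\}$ is an explanation strictly weaker than $X$. Thus $\overline X$ is prime iff $\Phi$ is false. ∎

Next, tractability cannot be dropped from Theorem 8.

**Proposition 20.** In LIA, it is $\Sigma_2^p$-hard to decide whether $N>2$, even if $S$ consists of two equations and $\mathcal A$ is symmetric and spans $S$. Hence there is no output-polynomial algorithm with a SAT oracle, unless the polynomial hierarchy collapses.

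*Proof.* Given integer vectors $a,b$ and an integer $t$, it is $\Sigma_2^p$-complete to decide whether some 0/1 vector $x$ satisfies $a\cdot x+b\cdot z\ne t$ for all 0/1 vectors $z$ [4]. After removing or complementing variables and discarding trivial instances, we may assume that all coefficients are positive and $t\ge0$. Let
$$p=1+\Big(t+\sum_i a_i+\sum_j b_j\Big)\prod_i a_i\prod_j b_j.$$
This number is coprime to every coefficient, and it exceeds both $t$ and the sum of the coefficients.

Let $h,u$ be fresh constants, and let $S=\{e_1,e_2\}$, where $e_1$ is $a\cdot x+b\cdot z+ph=u$ and $e_2$ is $u=t$. The abducibles are $e_1$, $e_2$, the bounds $x_i\ge0$, $x_i\ge1$, $x_i\ge2$, $z_j\ge0$, $z_j\ge2$, and all their complements. The sets $\{\neg e_1\}$ and $\{\neg e_2\}$ are prime explanations.

Suppose that there is a third one. It contains neither $\neg e_1$ nor $\neg e_2$. Its bounds therefore confine the $x_i$ and $z_j$ to non-empty intervals on which $a\cdot x+b\cdot z\equiv t\pmod p$ has no solution. An infinite interval would provide a solution, by coprimality, so all the intervals are finite. With the available bounds, each $z_j$ then ranges over exactly $\{0,1\}$, and each $x_i$ over a subset of $\{0,1\}$. Any allowed $x$ shows that the instance is positive.

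Conversely, let $x$ be a solution of the instance. Fix it by bounds, and impose $0\le z_j\le1$. This is an explanation, since $a\cdot x+b\cdot z$ and $t$ both lie in $[0,p)$. It entails neither $\neg e_1$ nor $\neg e_2$, so $N>2$.

An output-polynomial algorithm would decide whether $N>2$: run it for the time that it is allowed when $N=2$. ∎

**Remark 21.** The spanning assumption cannot be dropped either. In propositional logic, take $S=\{\neg\varphi(\xi,\zeta)\}$, and let only the literals on $\xi$ be abducible. Then $N>0$ iff $\Phi$ is true, and the same timing argument applies.

**Remark 22.** Consider a deterministic algorithm that is correct for all theories and accesses the theory only through a solver returning a model or "unsatisfiable". Let $S=\{p,q\}$, with all literals on propositional variables $p,q,r_1,\dots,r_m$ abducible. In the empty theory, $N=2$.

If the algorithm makes fewer than $2^m$ calls, there is a valuation $\rho$ of the $r_i$ such that no returned model satisfies $p\wedge q\wedge\rho$. All the answers are then also correct for the theory $\{\neg(p\wedge q\wedge\rho)\}$, in which $N>2$. So the algorithm needs at least $2^m$ calls, and Theorem 8 has no black-box version.

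## 5 Conclusion

When the abducibles span the formula, a SAT oracle suffices to list the prime implicates in output-polynomial time modulo any tractable theory. Whether they can be delivered on the fly depends on the theory. For abducibles closed under complement, they can for uninterpreted functions and linear real arithmetic. For integer difference logic, even the first one is $\Sigma_2^p$-hard to find.

These are complexity results, and the algorithms have not been implemented. We leave open whether Theorem 14 holds without closure under complement, and how to characterize the tractable theories that allow generation on the fly.
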